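\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}

\title{A Plane Wave Analysis of Bispectrum Unbiasing
for Dilation Multi-reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dilation multi-reference alignment, a signal is observed many times, each
time with a random shift, a random change of scale, and additive white noise.
Yin, Little, and Hirn constructed an estimator of its bispectrum and bounded
the mean squared error. We give a short, self-contained proof of their bound.
We evaluate the estimator on a single plane wave, and read off the smoothing
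bias, the dilation variance, and the noise variance from the resulting formula.
The proof needs none of their regularity hypotheses and gives a sharper,
pointwise bound. In particular, with a narrow filter the squared error from $M$
observations is of order $M^{-1}$, improving on the earlier $M^{-2/3}$.
\end{abstract}

\section{Introduction to Dilation MRA}

Multi-reference alignment (MRA) asks how well a signal can be estimated from
noisy copies whose positions are unknown. It serves as an idealization of
cryo-electron microscopy. Its basic form is the following.

\begin{model}[Classic MRA]\label{model1}
One observes $y_j(x)=f(x-t_j)+\varepsilon_j(x)$ for $1\le j\le M$, where
$f\in L^2(\R)$ is real, the $t_j$ are random shifts, and the $\varepsilon_j$
are white noises.
\end{model}

When the noise is weak, the shifts can be estimated and undone
\cite{singer,bcsz}. When it is strong, one averages shift invariant statistics
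and then inverts them; the bispectrum is the standard choice
\cite{sadler,bendory}. We are concerned with a version in which the scale of
each copy is also unknown.

\begin{model}[Noisy dilation MRA]\label{model2}
Let $f\in L^2(\R)$ be real and $J=[-\frac12,\frac12]$. For $1\le j\le M$ one
observes
\[
y_j=f_j+\varepsilon_j,\qquad f_j(x)=f\Big(\frac{x-t_j}{1-\tau_j}\Big),
\]
where:
\begin{enumerate}[(i)]
\item each $f_j$ is supported in $J$;
\item the pairs $(t_j,\tau_j)$ are i.i.d., and $\tau_j$ is uniform with mean
$0$ and variance $\eta^2\in(0,\frac1{12}]$;
\item $\varepsilon_j=\sigma\,dW_j$ on $J$, where the $W_j$ are standard
Brownian motions, independent of each other and of the pairs.
\end{enumerate}
\end{model}

\begin{model}[Dilation MRA]\label{model3}
This is Model \ref{model2} with $\sigma=0$.
\end{model}

For Model \ref{model2}, Hirn and Little first reduced the dilation bias of the
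power spectrum with wavelet invariants \cite{hl1}, and then removed it by
inverting a dilation operator \cite{hl2}. Yin, Little, and Hirn \cite{ylh}
carried the second construction over to the bispectrum $Bf$. Their estimator
$\widetilde{Bf}$ involves a Gaussian filter of width $L$. Their main result
\cite[Theorem 3]{ylh} is that, on a bounded frequency domain $\Omega$,
\begin{equation}\label{eq:ylh}
\Ex\|\widetilde{Bf}-Bf\|_{L^2(\Omega)}^2
\le C_{f,\Omega}\Big(\frac{\eta^2}{M}+L^4
+\frac{\sigma^2\vee\sigma^6}{L^2M}\Big).
\end{equation}
They assume that $Bf\in C^3$, that its Fourier transform decays polynomially,
and that two weighted maximal functions of its radial derivatives are square
integrable. Their proof, which follows \cite{hl2} and is the only one we know
of, splits the error into six terms. These are handled by two Taylor
expansions, two lemmas on Gaussian approximation, and a further seven-term
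expansion of the noise.

We prove \eqref{eq:ylh} for the same estimator, for every $L>0$, without these
assumptions and with $1+L^2$ in place of $L^2$ in the denominator. The
bispectrum of a signal supported in $J$ is a superposition of plane waves with
bounded wave vectors. On one such wave the smoothing, the differentiation, and
the operator inversion can all be carried out explicitly. The theorem then
follows from elementary bounds on one function of one variable and from the
orthogonality of Hermite polynomials. No result of \cite{ylh,hl2,hl1} is
assumed.

Several ingredients are known. The Neumann series in \eqref{eq:series} appears
in \cite{hl2}, and identity \eqref{eq:unbias} is the inversion formula of
\cite{hl2,ylh} applied to a plane wave. Solving an averaging equation on
exponentials is also the idea behind deconvolution kernels \cite{sc}. Our
representation of $Bf$ is a form of its classical description as the Fourier
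transform of the triple correlation \cite{sadler}. That description is used in
\cite{mtd} to estimate the bispectrum in functional multi-target detection,
and \cite{deconv} controls second-order Fourier statistics and their gradients
in functional MRA without smoothing them. Both papers treat correlated noise
and no dilations. Lemma \ref{lem:noise} is a standard Wiener chaos estimate
\cite{ito,janson}, which we prove directly; see \cite{brw} for an earlier use
of Hermite polynomials in MRA.

Section \ref{sec:notation} defines the estimator. Section \ref{sec:model3}
computes it on plane waves and treats Model \ref{model3}. Section
\ref{sec:model2} adds the noise and proves the main theorem, and Section
\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

We write $A\lesssim A'$ if $A\le CA'$ with $C$ absolute, and
$\Var X=\Ex|X-\Ex X|^2$ for complex $X$. The scale $s_j=1-\tau_j$ is uniform on
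\[
[a,b]:=[1-\sqrt3\eta,\,1+\sqrt3\eta]\subset[\tfrac12,\tfrac32].
\]
Since $s_j>1$ with positive probability, (i) forces $f$ to be supported in an
interval of length $1$. Translating $f$ leaves its bispectrum unchanged and can
be absorbed into $t_j$, so we assume that $f$ is supported in $J$. Then
$\|f\|_1\le\|f\|_2$.

Let $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$. For $v\in\R^2$ put
$(\xi_1,\xi_2,\xi_3)=(v_1,-v_2,v_2-v_1)$. The bispectrum of a real signal is
\[
Bf(v)=\hat f(\xi_1)\hat f(\xi_2)\hat f(\xi_3).
\]
The noise-corrected bispectrum of the $j$th observation is
\begin{equation}\label{eq:Y}
Y_j(v)=By_j(v)-\sum_{\ell=1}^3h(\xi_\ell)\,\hat y_j(\xi_\ell),
\end{equation}
where $h(\xi)=\sigma^2\int_Je^{i\xi x}dx=2\sigma^2\sin(\xi/2)/\xi$. The average
$\bar Y=\frac1M\sum_jY_j$ is called $\tilde g_\eta+\tilde g_\sigma$ in
\cite{ylh}. Taking $W_j(-\frac12)=0$ and integrating by parts,
\[
\hat\varepsilon_j(\xi)=\sigma e^{-i\xi/2}W_j(\tfrac12)
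+i\sigma\xi\int_Je^{-i\xi x}W_j(x)\,dx .
\]
Thus almost surely $Y_j$ is smooth, and $Y_j$ and $\nabla Y_j$ grow at most
polynomially.

Set $C_0=a/b$, $C_1=b-a$, $C_2=1/b$, and $L_Cq(v)=C^4q(Cv)$. Let
$\phi_L(v)=(2\pi L^2)^{-1}e^{-|v|^2/(2L^2)}$ be the Gaussian filter of unit
mass (see Remark \ref{rmk:filter}), and let $r\partial_r=v\cdot\nabla$. The
estimator of \cite{ylh} is $\widetilde{Bf}=U\bar Y$, where
\begin{equation}\label{eq:est}
Uq=(I-L_{C_0})^{-1}C_1L_{C_2}\,(4+r\partial_r)(q*\phi_L).
\end{equation}

From now on \emph{we fix a frequency} $\omega\in\R^2$ and write
\[
\Lambda q=(Uq)(\omega),\qquad \rho=1+|\omega|.
\]
On any disc centered at $0$, the operator $L_{C_0}$ is a strict contraction in
both the uniform and the $L^2$ norm. Hence
$(I-L_{C_0})^{-1}=\sum_{n\ge0}L_{C_0}^n$, and
\begin{equation}\label{eq:series}
\Lambda q=\sum_{n\ge0}w_n\big[(4+r\partial_r)(q*\phi_L)\big](c_n\omega),
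\end{equation}
with $c_n=C_2C_0^n\in(0,1]$ and $w_n=C_1c_n^4$. As $a+b=2$, the weights satisfy
\begin{equation}\label{eq:weights}
\sum_{n\ge0}w_n=\frac{b-a}{b^4-a^4}=\frac1{2(a^2+b^2)}\le\frac14 .
\end{equation}
Moving the derivative in \eqref{eq:series} onto $\phi_L$ shows that, for
continuous $q$ of polynomial growth,
\begin{equation}\label{eq:kernel}
\Lambda q=\int_{\R^2}k(v)\,q(v)\,dv,
\end{equation}
where $k(v)=\sum_nw_n(4\phi_L+c_n\omega\cdot\nabla\phi_L)(c_n\omega-v)$ is
bounded and rapidly decreasing. We use \eqref{eq:kernel} only to exchange
$\Lambda$ with integrals.

\section{Bispectrum Recovery for Model 3}\label{sec:model3}

For $u\in\R^2$ let $e_u(v)=e^{-iu\cdot v}$. For $x\in J^3$ let
\[
u(x)=(x_1-x_3,\;x_3-x_2),
\]
so that $|u(x)|\le\sqrt2$ and $u(x)\cdot v=\sum_\ell\xi_\ell x_\ell$. Writing
$f^{\otimes3}(x)=f(x_1)f(x_2)f(x_3)$, we have
\begin{equation}\label{eq:waves}
Bf=\int_{J^3}e_{u(x)}\,f^{\otimes3}(x)\,dx .
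\end{equation}
So we begin by applying $\Lambda$ to $e_u$. For $\lambda\in\R$ define
\[
\Psi(\lambda)=\sum_{n\ge0}w_n(4-ic_n\lambda)e^{-ic_n\lambda}.
\]

\begin{lemma}\label{lem:wave}
For every $u\in\R^2$,
\begin{equation}\label{eq:kappa}
\kappa(u):=\Lambda e_u=e^{-L^2|u|^2/2}\,\Psi(u\cdot\omega).
\end{equation}
Both $|\Psi(\lambda)|$ and $|\Psi'(\lambda)|$ are at most $2+|\lambda|$, and for
$s$ uniform on $[a,b]$,
\begin{equation}\label{eq:unbias}
\Ex\big[s^3\Psi(s\lambda)\big]=e^{-i\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
We have $e_u*\phi_L=e^{-L^2|u|^2/2}e_u$ and
$r\partial_re_u(v)=-i(u\cdot v)e_u(v)$, so \eqref{eq:series} gives
\eqref{eq:kappa}. The bounds follow from \eqref{eq:weights}, $c_n\le1$, and
\[
\Psi'(\lambda)=-i\sum_nw_nc_n(5-ic_n\lambda)e^{-ic_n\lambda}.
\]
Put $G(c)=c^4e^{-ic\lambda}$. Then
$s^3\Psi(s\lambda)=C_1\sum_n\frac{d}{ds}G(c_ns)$, and the series converges
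uniformly on $[a,b]$. The density of $s$ is $1/C_1$, while $c_nb=C_0^n$ and
$c_na=C_0^{n+1}$. Therefore
\[
\Ex\big[s^3\Psi(s\lambda)\big]
=\sum_{n\ge0}\big(G(C_0^n)-G(C_0^{n+1})\big)=G(1).\qedhere
\]
\end{proof}

Under Model \ref{model3}, $\widetilde{Bf}(\omega)$ is the average of the
variables $\Lambda Bf_j$. Their bias and variance come directly from the lemma.

\begin{theorem}\label{thm:dil}
For every $L>0$,
\begin{align*}
|\Ex\Lambda Bf_j-Bf(\omega)|&\lesssim\rho\,\|f\|_2^3\,L^2,\\
\Var(\Lambda Bf_j)&\lesssim\rho^4\|f\|_2^6\,\eta^2 .
\end{align*}
\end{theorem}

\begin{proof}
Since $\hat f_j(\xi)=s_je^{-i\xi t_j}\hat f(s_j\xi)$ and
$\xi_1+\xi_2+\xi_3=0$, we have $Bf_j(v)=s_j^3Bf(s_jv)$. By \eqref{eq:waves} and
Fubini's theorem, $\Lambda Bf_j=F(s_j)$, where
\[
F(s)=\int_{J^3}s^3\kappa(su(x))\,f^{\otimes3}(x)\,dx .
\]
Fix $u=u(x)$. Put $\lambda=u\cdot\omega$ and $\gamma=L^2|u|^2/2$, so that
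$|\lambda|\lesssim\rho$, $\gamma\le L^2$, and
\[
s^3\kappa(su)=s^3\Psi(s\lambda)\,e^{-\gamma s^2}.
\]
By \eqref{eq:unbias} and $|1-e^{-\gamma s^2}|\le\gamma s^2$,
\begin{align*}
&\big|\Ex[s^3\kappa(su)]-e_u(\omega)\big|\\
&\qquad=\big|\Ex\big[s^3\Psi(s\lambda)(e^{-\gamma s^2}-1)\big]\big|
\lesssim\rho L^2 .
\end{align*}
Integrating against $f^{\otimes3}$, whose $L^1$ norm is at most $\|f\|_2^3$,
gives the first bound.

Next, $|\partial_se^{-\gamma s^2}|=\frac2s\gamma s^2e^{-\gamma s^2}\le4$ on
$[a,b]$. The product rule and the bounds on $\Psi,\Psi'$ then give
$|\partial_s[s^3\kappa(su)]|\lesssim\rho^2$. Thus
$|F(s)-F(1)|\lesssim\rho^2\|f\|_2^3\,|s-1|$, and the second bound follows from
$\Var F(s_j)\le\Ex|F(s_j)-F(1)|^2$.
\end{proof}

\section{Bispectrum Recovery for Model 2}\label{sec:model2}

The noise in \eqref{eq:Y} is handled by the same principle: it depends
linearly on the plane wave, so $\Lambda$ can again be applied to the wave
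first. We need this dependence to be bounded.

Fix a real $p\in L^2(J)$. For complex $\varphi,\varphi'\in L^2(J)$ write
$(\varphi,\varphi')=\int_J\varphi\varphi'$, without conjugation, and
\[
y(\varphi)=(p,\varphi)+\sigma\int_J\varphi\,dW .
\]

\begin{lemma}\label{lem:noise}
Let $V=\sigma^2(\|p\|_2^2+\sigma^2)^2$. There is a linear map
$\Nz:L^2(J^3)\to L^2(\mathbb P)$ such that
\[
\Ex\,\Nz K=0,\qquad \Ex|\Nz K|^2\lesssim V\|K\|_2^2
\]
for all $K$, and such that for all $\varphi_1,\varphi_2,\varphi_3\in L^2(J)$,
\begin{align}
&\Nz(\varphi_1\otimes\varphi_2\otimes\varphi_3)
=\prod_{\ell=1}^3y(\varphi_\ell)-\prod_{\ell=1}^3(p,\varphi_\ell)\notag\\
&\qquad-\sigma^2\big[(\varphi_2,\varphi_3)y(\varphi_1)
+(\varphi_1,\varphi_3)y(\varphi_2)\notag\\
&\qquad\qquad\quad+(\varphi_1,\varphi_2)y(\varphi_3)\big].\label{eq:N}
\end{align}
\end{lemma}

\begin{proof}
Let $m=\|p\|_2$, and choose a real orthonormal basis $\psi_0,\psi_1,\dots$ with
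$p=m\psi_0$. The variables $z_n=y(\psi_n)$ are independent Gaussians of
variance $\sigma^2$. They are centered, except that $\Ex z_0=m$. The polynomials
\[
H_0=1,\ \ H_1=z,\ \ H_2=z^2-\sigma^2,\ \ H_3=z^3-3\sigma^2z
\]
are orthogonal under $N(0,\sigma^2)$, with $\Ex H_d^2=d!\,\sigma^{2d}$.

For a triple of indices $\alpha$, let $N_\alpha$ be the right side of
\eqref{eq:N} at $(\psi_{\alpha_1},\psi_{\alpha_2},\psi_{\alpha_3})$, and let
$d_n$ be the number of times $n$ occurs in $\alpha$. Substitution gives
\begin{align*}
N_\alpha&=\prod_nH_{d_n}(z_n)\qquad\text{if }\alpha\ne(0,0,0),\\
N_{(0,0,0)}&=(H_3+3mH_2+3m^2H_1)(z_0-m).
\end{align*}
Each $N_\alpha$ is centered, because in the first case some $n\ge1$ has
$d_n\ge1$. For the same reason, and since
$\Ex H_d(z_0)^2\lesssim(m^2+\sigma^2)^d$, the first case has
$\Ex N_\alpha^2\lesssim V$. In the second case
$\Ex N_\alpha^2=6\sigma^6+18m^2\sigma^4+9m^4\sigma^2\lesssim V$.

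If $\beta$ is not a rearrangement of $\alpha$, their multiplicities differ at
some $n\ge1$, since both sets of multiplicities sum to $3$. Integrating over
this $z_n$ first gives $\Ex N_\alpha N_\beta=0$. A triple has at most six
rearrangements, so every finite sum satisfies
\[
\Ex\Big|\sum_\alpha K_\alpha N_\alpha\Big|^2
\lesssim V\sum_\alpha|K_\alpha|^2 .
\]
Hence
$\psi_{\alpha_1}\otimes\psi_{\alpha_2}\otimes\psi_{\alpha_3}\mapsto N_\alpha$
extends to a linear map $\Nz$ with the stated mean and bound. Both sides of
\eqref{eq:N} are trilinear and continuous in probability in the
$\varphi_\ell$. They agree on the basis, so they agree in general.
\end{proof}

\begin{theorem}\label{thm:main}
Under Model \ref{model2}, for all $L>0$ and $\omega\in\R^2$,
\begin{align}
\Ex|\widetilde{Bf}(\omega)-Bf(\omega)|^2
&\lesssim\rho^4\|f\|_2^6\Big(\frac{\eta^2}{M}+L^4\Big)\notag\\
&\quad+\rho^2\,\frac{\sigma^2(\|f\|_2^2+\sigma^2)^2}{(1+L^2)M},
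\label{eq:point}
\end{align}
where $\rho=1+|\omega|$. Consequently, for every bounded measurable
$\Omega\subset\R^2$,
\begin{align}
&\Ex\|\widetilde{Bf}-Bf\|_{L^2(\Omega)}^2\notag\\
&\qquad\le C_{f,\Omega}\Big(\frac{\eta^2}{M}+L^4
+\frac{\sigma^2\vee\sigma^6}{(1+L^2)M}\Big),\label{eq:main}
\end{align}
with $C_{f,\Omega}\lesssim(1+\|f\|_2^2)^3\int_\Omega(1+|\omega|)^4d\omega$. In
particular \eqref{eq:ylh} holds.
\end{theorem}

\begin{proof}
Let $Z_j=\Lambda(Y_j-Bf_j)$. Condition on $(t_j,\tau_j)$ and apply Lemma
\ref{lem:noise} with $p=f_j$ and $W=W_j$. The function
$K_v(x)=e_{u(x)}(v)$ is the tensor product of the functions
$\varphi_\ell(x)=e^{-i\xi_\ell x}$. For these,
$y(\varphi_\ell)=\hat y_j(\xi_\ell)$ and
$\sigma^2(\varphi_2,\varphi_3)=h(\xi_1)$, and likewise for the other two pairs.
So \eqref{eq:Y} and \eqref{eq:N} give
\[
Y_j(v)-Bf_j(v)=\Nz K_v .
\]
Now $\|K_v\|_2=1$, $k\in L^1$, and a bounded linear map commutes with an
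absolutely convergent integral. By \eqref{eq:kernel} and \eqref{eq:kappa},
almost surely
\[
Z_j=\Nz\Big(\int k(v)K_v\,dv\Big)=\Nz(\kappa\circ u).
\]
By Lemma \ref{lem:wave},
\[
\|\kappa\circ u\|_2^2\lesssim\rho^2\int_{J^3}e^{-L^2|u(x)|^2}dx
\lesssim\frac{\rho^2}{1+L^2}.
\]
Indeed, the integral is at most $1$, and it is at most $\pi/L^2$ because we may
let $x_1,x_2$ range over $\R$. Since $\|f_j\|_2^2\le\frac32\|f\|_2^2$, Lemma
\ref{lem:noise} shows that $\Ex[Z_j\mid t_j,\tau_j]=0$ and
\begin{equation}\label{eq:Z}
\Ex|Z_j|^2\lesssim\rho^2\,\frac{\sigma^2(\|f\|_2^2+\sigma^2)^2}{1+L^2}.
\end{equation}

The estimate $\widetilde{Bf}(\omega)$ is the average of the i.i.d.\ variables
$\Lambda Bf_j+Z_j$. The term $Z_j$ is centered and uncorrelated with
$\Lambda Bf_j$, so
\begin{align*}
\Ex|\widetilde{Bf}(\omega)-Bf(\omega)|^2
&=|\Ex\Lambda Bf_1-Bf(\omega)|^2\\
&\quad+\frac{\Var(\Lambda Bf_1)+\Ex|Z_1|^2}{M}.
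\end{align*}
Theorem \ref{thm:dil} and \eqref{eq:Z} give \eqref{eq:point}. To obtain
\eqref{eq:main}, integrate over $\Omega$ and use
$\sigma^2(\|f\|_2^2+\sigma^2)^2\le(1+\|f\|_2^2)^2(\sigma^2\vee\sigma^6)$.
\end{proof}

\begin{remark}
Let $\sigma\ge1$. Optimizing \eqref{eq:ylh} in $L$ gives a squared error of
$O(\eta^2/M+\sigma^4/M^{2/3})$ \cite[Remark 1]{ylh}. By \eqref{eq:main}, any
$L\le M^{-1/4}$ gives $O(\sigma^6/M)$. The filter may even be omitted. Since
$\bar Y*\phi_L\to\bar Y$ locally in $C^1$ as $L\to0$, formula
\eqref{eq:series} and Fatou's lemma extend Theorem \ref{thm:main} to $L=0$.
\end{remark}

\begin{remark}\label{rmk:filter}
In \cite{ylh} the filter is printed with the one-dimensional constant
$(2\pi L^2)^{-1/2}$. On $\R^2$ this would multiply the estimator by
$\sqrt{2\pi}L$, so we read it as having unit mass, as the approximation lemmas
there require. One could instead keep that constant and convolve along each
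line through the origin. For $\omega\neq0$ this only replaces $|u|$ by
$|u\cdot\omega|/|\omega|$ in \eqref{eq:kappa}, and makes \eqref{eq:kernel} a
line integral. The same proof then gives \eqref{eq:main} with $1$ in place of
$1+L^2$, which implies \eqref{eq:ylh} for $L\le1$. Finally, because
\eqref{eq:point} is pointwise, the norm on $\Omega$ may be taken with respect
to $dr\,d\theta$ as well as $d\omega$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The error of bispectrum unbiasing is governed by the single function
\eqref{eq:kappa}. Its mean over dilations gives the bias, its derivative gives
the dilation variance, and its $L^2$ norm gives the noise variance. This proves
the bound of \cite{ylh} and shows that the loss $L^{-2}$ is not intrinsic to
the estimator. Our analysis concerns continuous data on a fixed window with
known $\eta$ and $\sigma$. It does not address discretization, where smoothing
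may still be useful, or the stability of bispectrum inversion. A natural next
step is to combine \eqref{eq:point} with inversion estimates such as those of
\cite{mtd}, in order to bound the error in $f$ itself.

\end{document}
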